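# A Tight Single-Round Bound for Selfish Best Responses in Collective Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collective influence maximization asks for seed sets of $n$ competing products that maximize their total influence. In the Awareness-to-Influence model, Tsaras et al. showed that one round of selfish greedy responses, started from empty seed sets, attains welfare at least $\frac{e-1}{2e-1}\mathrm{OPT}-\frac{e}{2e-1}\Delta$. The divergence $\Delta$ depends on the run, and they do not bound it. We first strengthen their inequality to $(\mathrm{OPT}-\Delta)/2$, which is tight. We then eliminate the divergence: if the products move in uniformly random order, the expected welfare is at least

$$\frac{\mathrm{OPT}}{\sqrt{2n}+\frac16\ln n+O(1)}.$$

Both results assume greedy or exact best responses, and ignore sampling error as the original bound does. The best unconditional guarantee previously available for these dynamics was of order $1/n$. Under independent cascade diffusion, our denominator is optimal up to the additive constant, even if the best order is chosen for each instance. Further rounds improve the worst case by at most a constant factor. The instances that show this have superpolynomial size. Instances of polynomial size show tightness up to a factor $O(\log n)$ for one round in any order, under both independent cascade and linear threshold diffusion.

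## 1 INTRODUCTION

Influence Maximization (IM) seeks a small set of seed users from which a product spreads widely in a social network. Tsaras, Trimponias, Ntaflos and Papadias [15] study an owner of $n$ competing products, each with its own budget. In their Awareness-to-Influence (AtI) model, information about each product spreads separately. Each user then adopts the most similar product that it has heard of. Their algorithm, GCW, treats the products as selfish players. The players move once, in random order, and each greedily maximizes its own influence.

The main theorem of [15] (Theorem 3, in the form used for its Corollary 1) bounds the welfare $\sigma(\mathbb S)$ after this round:

$$\sigma(\mathbb S)\ \ge\ \frac{e-1}{2e-1}\,\mathrm{OPT}-\frac{e}{2e-1}\,\Delta\ \approx\ 0.387\,\mathrm{OPT}-0.613\,\Delta. \tag{1}$$

Here $\Delta$ is the total value that products take away from earlier products. It is measured experimentally in [15], but a priori it is only known to be at most $(n-1)\sigma(\mathbb S)$. Thus (1) guarantees a fraction of order $1/n$ of the optimum, as does the general theory of utility games [10].

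We determine the true guarantee. Each user passes through an increasing sequence of similarities, and this sequence is selected without knowledge of the future order of play. The divergence is therefore controlled by the classical problem of selecting an increasing subsequence online from a random permutation. Let $s(m)=\sqrt{2m}+\frac16\ln m+O(1)$ be the value of that problem [12]. Our contributions are the following. Unless stated otherwise, play starts from empty seed sets, and responses are exact best responses or greedy on the exact utility.

- We prove that $\sigma(\mathbb S)\ge(\mathrm{OPT}-\Delta)/2$ in every order (Theorem 1). This improves both coefficients of (1), and it is tight.
- We prove that a uniformly random order gives $\mathbb E[\sigma(\mathbb S)]\ge \mathrm{OPT}/(2+s(n-1))$ (Theorem 2). The result extends to sampled responses with a small loss, and to arbitrary initial seed sets with a loss of less than a factor 2.
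- We give an adaptive ordering rule that meets the same bound in every run, up to the error in evaluating a potential function (Theorem 3).
- We construct independent cascade instances, of superpolynomial size, on which *every* order loses a factor $\sqrt{2n}+\frac16\ln n-O(1)$. For any prescribed number of rounds, the construction keeps the loss above a third of this factor (Theorem 4). For both diffusion models, instances of polynomial size force a loss of $\Omega(\sqrt n)$ in random order and $\Omega(\sqrt n/\log n)$ in every order.

Section 2 reviews related work, and Section 3 defines the model. Section 4 proves the single-round bounds. Section 5 presents the ordering rule, Section 6 establishes tightness, and Section 7 concludes.

## 2 BACKGROUND AND RELATED WORK

Section 2.1 covers IM and best-response dynamics, and Section 2.2 covers increasing subsequences.

### 2.1 Influence Maximization and Utility Games

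Kempe et al. [8] established the live edge representation and submodularity of the independent cascade (IC) and linear threshold (LT) models. Greedy selection then gives a $(1-1/e)$-approximation [11], which can be implemented with Reverse Reachable (RR) sets [2]. Collective IM is a case of monotone submodular maximization over a partition matroid. A planner who dictates the seeds can therefore attain $1/2$ with the locally greedy algorithm [5], and $1-1/e-\varepsilon$ with continuous greedy [3]. We do not improve these centralized ratios. Like (1), our results concern products that maximize their *own* influence.

Vetta [16] introduced utility games and bounded their price of anarchy by 2 in the monotone case. Mirrokni and Vetta [10] analyzed a single round of exact best responses. In *basic* games, where utility equals marginal contribution, the ratio is $1/2$ from the empty state and $1/3$ from an arbitrary state. For general utility games their guarantee is $1/(2n)$, and the order $1/n$ cannot be improved in that class; see also [7]. Konda et al. [9] obtain tight bounds for finitely many rounds of resource allocation games in which the utilities can be designed. GCW has prescribed utilities and is not basic. To our knowledge, (1) is the only earlier single-round bound specific to it. A ratio of order $1/\sqrt n$ also occurs for random priority in one-sided matching [4], but there agents never displace one another.

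### 2.2 Online Selection of Increasing Subsequences

Suppose that the values of a uniformly random permutation of $\{1,\dots,m\}$ are revealed one at a time. Each must be accepted or rejected immediately, and the accepted values must increase. The optimal expected number of acceptances satisfies

$$s(0)=0,\qquad s(m)=\frac1m\sum_{\ell=1}^{m}\max\{s(m-1),\,1+s(m-\ell)\}. \tag{2}$$

In particular, $s$ is nondecreasing, and $s(1)=1$, $s(2)=3/2$, $s(3)=2$. The recursion goes back to Baer and Brock [1], and Samuels and Steele [14] proved that $s(m)\sim\sqrt{2m}$. We use the following result of Peng and Steele [12, Theorem 1]: the solution of (2) satisfies

$$s(m)=\sqrt{2m}+\tfrac16\ln m+O(1). \tag{3}$$

Policies that accept values in a window of adaptive width are standard in this literature [6, 12]. Section 6 requires such a policy with an additional property: it must be near-optimal on average at *every single step*. We construct one there.

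## 3 PROBLEM AND MODEL DEFINITION

An instance consists of a directed graph $G=(V,E)$ with edge probabilities $p(v,v')$, products $c_1,\dots,c_n$ with budgets $k_j\ge1$, and weights $w_{i,j}\in[0,1]$. The weight $w_{i,j}$ is the similarity between user $v_i$ and product $c_j$. A *profile* is a vector $\mathbb S=(S_1,\dots,S_n)$ of seed sets with $|S_j|\le k_j$. We assume that some weight is positive, and write

$$d=\max_i|\{j:w_{i,j}>0\}|\le n.$$

### 3.1 Awareness-to-Influence Model

We use the live edge form of AtI [15]. In a possible world $X$, an edge $(v,v_i)$ is live for $c_j$ with probability $p(v,v_i)\,w_{i,j}$, independently across products. Under IC, the edges are independent. Under LT, the incoming probabilities of a user sum to 1 (if it has incoming edges), and the user keeps at most one incoming edge per product.

Let $A_j^X(S)$ be the set of users reachable from $S$ through edges live for $c_j$, including $S$ itself. The value of user $v_i$ and the social welfare are

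$$M_i^X(\mathbb S)=\max\{w_{i,j}:v_i\in A_j^X(S_j)\},\qquad \sigma(\mathbb S)=\mathbb E_X\sum_iM_i^X(\mathbb S),$$

where $\max\emptyset=0$. Let $\mathbb O=(O_1,\dots,O_n)$ be an optimal profile, and let $\mathrm{OPT}=\sigma(\mathbb O)$.

When $c_j$ moves, it faces the profile $\mathbb P$ formed by the current seed sets of the other products, with its own set empty. Its utility for a seed set $S$ is

$$u_j(S)=\mathbb E_X\sum_{v_i\in A_j^X(S)}w_{i,j}\,\mathbf 1\big[w_{i,j}>M_i^X(\mathbb P)\big]. \tag{4}$$

This is the objective of a best response in [15], including its convention that the mover loses ties. It is a nonnegative combination of coverage functions. Hence it is monotone and submodular, with $u_j(\emptyset)=0$.

In a *round*, every product moves exactly once. Let $\mathbb S^t$ consist of the seed sets chosen by the first $t$ movers of the round, with all other sets empty, and let $\mathbb S=\mathbb S^n$. The *divergence* of step $t$ is

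$$\delta_t=\mathbb E_X\sum_iM_i^X(\mathbb S^{t-1})\,\mathbf 1\big[M_i^X(\mathbb S^t)>M_i^X(\mathbb S^{t-1})\big],$$

and $\Delta=\sum_t\delta_t$. If the round starts from empty sets, the utility of the $t$-th mover is $\sigma(\mathbb S^t)-\sigma(\mathbb S^{t-1})+\delta_t$. Thus $\Delta$ is the quantity $\Delta(\mathbb S,\mathbb S)$ of [15]. If the round starts from another profile, the old seed sets can only lower (4). Summing over the round gives, in both cases,

$$\sum_ju_j(S_j)\le\sigma(\mathbb S)+\Delta. \tag{5}$$

A response may depend on earlier moves and on private randomness. It does not depend on the realized world $X$, or on the order in which the remaining products will move.

### 3.2 Properties of Responses

The proof of (1) uses only that a greedy response is a $(1-1/e)$-approximation. We use a different property, which also underlies the analysis of the locally greedy algorithm [5].

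**Definition 1.** *A response $S$ of $c_j$ is $\kappa$-stable if $u_j(S\cup T)-u_j(S)\le\kappa\,u_j(S)$ for every $T$ with $|T|\le k_j$.*

**Lemma 1.** *Let $u^*=\max_{|T|\le k_j}u_j(T)$.*

1. *An $\alpha$-approximate best response is $(1/\alpha)$-stable. In particular, an exact best response is 1-stable.*
2. *The greedy response is 1-stable.*
3. *Let $\hat u$ be a weighted coverage function with $|\hat u(Z)-u_j(Z)|\le\varepsilon u^*$ for all $|Z|\le2k_j$, where $\varepsilon<1/3$. The greedy set for $\hat u$ is $\frac{1+3\varepsilon}{1-3\varepsilon}$-stable.*

*Proof.* 1. Submodularity gives $u_j(S\cup T)-u_j(S)\le u_j(T)\le u_j(S)/\alpha$.

2. The $k_j$ greedy gains are nonincreasing, so the last is at most $u_j(S)/k_j$. By the greedy choice and submodularity, no node has a larger marginal gain with respect to $S$. Sum over the nodes of $T$.

3. The argument of part 2 gives $\hat u(S\cup T)\le2\hat u(S)$. Hence $u_j(S\cup T)\le2u_j(S)+3\varepsilon u^*$. Taking $T$ optimal yields $u^*\le2u_j(S)/(1-3\varepsilon)$. Substituting this bound proves the claim. □

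Part 3 covers estimates built from RR sets. The required accuracy holds with high probability once sufficiently many sets are sampled, by the usual Chernoff and union bounds.

## 4 SINGLE-ROUND ERROR BOUNDS

Section 4.1 bounds the optimum in terms of the welfare and the divergence. Section 4.2 bounds the divergence. All results in this section hold under both IC and LT.

### 4.1 Bound for an Arbitrary Order

**Theorem 1.** *After a round of $\kappa$-stable responses from empty seed sets, in any order,*

$$\mathrm{OPT}\le(1+\kappa)\,\sigma(\mathbb S)+\kappa\,\Delta.$$

*In particular, greedy or exact best responses give $\sigma(\mathbb S)\ge(\mathrm{OPT}-\Delta)/2$. From an arbitrary initial profile, the displayed inequality holds with $2\kappa$ in place of $\kappa$.*

*Proof.* Let $\mathbb T=(T_1,\dots,T_n)$ be the initial profile, and write $u_j(Z\mid S_j)=u_j(S_j\cup Z)-u_j(S_j)$. Fix a world $X$ and a user $v_i$ with $M_i^X(\mathbb O)>M_i^X(\mathbb S)$. There are two cases.

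(i) Suppose that $M_i^X(\mathbb O)>M_i^X(\mathbb T)$, and let $c_j$ attain $M_i^X(\mathbb O)$. Then $v_i\in A_j^X(O_j)\setminus A_j^X(S_j)$. Every seed set that $c_j$ faces belongs to $\mathbb S$ or to $\mathbb T$, so the indicator in (4) equals 1. Thus, in world $X$, the user contributes $M_i^X(\mathbb O)$ to $u_j(O_j\mid S_j)$.

(ii) Suppose that $M_i^X(\mathbb T)\ge M_i^X(\mathbb O)$. Among the products that attain $M_i^X(\mathbb T)$ in $\mathbb T$, let $c_j$ be the last to move. Then $v_i\in A_j^X(T_j)\setminus A_j^X(S_j)$. Every seed set that $c_j$ faces, old or new, gives $v_i$ a value below $w_{i,j}$. Thus the user contributes $M_i^X(\mathbb T)\ge M_i^X(\mathbb O)$ to $u_j(T_j\mid S_j)$.

All other contributions to these marginal gains are nonnegative. Summing over users and averaging over worlds, we obtain

$$\mathrm{OPT}\le\sigma(\mathbb S)+\sum_ju_j(O_j\mid S_j)+\sum_ju_j(T_j\mid S_j).$$

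By stability and (5), each sum is at most $\kappa(\sigma(\mathbb S)+\Delta)$. The second sum vanishes when $\mathbb T$ is empty. □

Setting $\kappa=e/(e-1)$ recovers (1), whereas Lemma 1 allows $\kappa=1$ for the same greedy responses. In terms of $\rho=\Delta/\sigma(\mathbb S)$, the ratio $\frac{e-1}{2e-1+e\rho}$ of [15] becomes $\frac1{2+\rho}$.

**Corollary 1.** *From empty seed sets, a round of greedy or exact best responses in any order gives $\sigma(\mathbb S)\ge\mathrm{OPT}/(d+1)$. If all weights lie in $\{0,\frac1L,\frac2L,\dots,1\}$, it also gives $\sigma(\mathbb S)\ge2\,\mathrm{OPT}/(L+3)$.*

*Proof.* In a fixed world, the positive contributions of a user to $\Delta$ are distinct weights below its final value. There are at most $d-1$ of them, so $\Delta\le(d-1)\sigma(\mathbb S)$. On the discrete scale, if the final value is $\ell/L$, they sum to at most $\frac{\ell-1}2\cdot\frac\ell L$. Hence $\Delta\le\frac{L-1}2\sigma(\mathbb S)$. Apply Theorem 1. □

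Theorem 1 is tight for $\kappa=1$ and the empty start. Take $n\ge2$, unit budgets, and isolated users $x,y_1,\dots,y_{n-1}$. For $j<n$, product $c_j$ has weight $1-(n-1-j)\eta$ at $x$ and $1-n\eta$ at $y_j$. Product $c_n$ has weight $1-n\eta$ at $x$. All other weights are zero.

In the order $c_1,\dots,c_n$, the first $n-1$ products seed $x$, and the last cannot gain anything. As $\eta\to0$, we have $\sigma(\mathbb S)=1$, $\Delta\to n-2$ and $\mathrm{OPT}\to n$. The cases $n=2$ and $n\to\infty$ show that neither constant in $\mathrm{OPT}\le2\sigma(\mathbb S)+\Delta$ can be reduced. The example also shows that a bad order can lose a factor $n$.

### 4.2 Eliminating the Divergence

Let $Q_t$ be the set of products that have not moved after step $t$. Write $M_{i,t}^X=M_i^X(\mathbb S^t)$, and let

$$m_{i,t}^X=|\{c_j\in Q_t:w_{i,j}>M_{i,t}^X\}|$$

be the number of products that can still win $v_i$. With $\lambda=s(d-1)$, define the potential

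$$\Phi_t=\sum_{t'\le t}\delta_{t'}+\mathbb E_X\sum_iM_{i,t}^X\,\big(s(m_{i,t}^X)-\lambda\big). \tag{6}$$

Then $\Phi_0=0$ and $\Phi_n=\Delta-\lambda\,\sigma(\mathbb S)$.

**Lemma 2.** *Fix the first $t<n$ moves, and assign an arbitrary seed set $S_j$ to each $c_j\in Q_t$. Let $\Phi^{(j)}$ be the value of $\Phi_{t+1}$ if $c_j$ moves next and plays $S_j$. Then*

$$\sum_{c_j\in Q_t}\big(\Phi^{(j)}-\Phi_t\big)\le0.$$

*Proof.* We prove the inequality for the contribution of each world $X$ and user $v_i$. Put $M=M_{i,t}^X$ and $m=m_{i,t}^X$. A product with $w_{i,j}\le M$ leaves this contribution unchanged, so we may assume $m\ge1$. List the other $m$ products of $Q_t$ by nondecreasing weight, and let $c_j$ be the $\ell$-th.

If $v_i\notin A_j^X(S_j)$, the change is $M\,(s(m-1)-s(m))$.

If $v_i\in A_j^X(S_j)$, the divergence grows by $M$. The value becomes $M'=w_{i,j}>M$, and the count becomes some $m'\le m-\ell\le d-1$. Since $s(m')-\lambda\le0$, the change satisfies

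$$M+M'\big(s(m')-\lambda\big)-M\big(s(m)-\lambda\big)\ \le\ M\big(1+s(m')-s(m)\big)\ \le\ M\big(1+s(m-\ell)-s(m)\big).$$

The sum of the changes is therefore at most

$$M\sum_{\ell=1}^m\Big(\max\{s(m-1),\,1+s(m-\ell)\}-s(m)\Big),$$

which is zero by (2). □

**Theorem 2.** *After a round of $\kappa$-stable responses from empty seed sets, in uniformly random order,*

$$\mathbb E[\sigma(\mathbb S)]\ge\frac{\mathrm{OPT}}{1+\kappa+\kappa\,s(d-1)}. \tag{7}$$

*In particular, greedy or exact best responses give*

$$\mathbb E[\sigma(\mathbb S)]\ \ge\ \frac{\mathrm{OPT}}{2+s(n-1)}\ =\ \frac{\mathrm{OPT}}{\sqrt{2n}+\frac16\ln n+O(1)}.$$

*From an arbitrary initial profile, chosen independently of the order, (7) holds with $2\kappa$ in place of $\kappa$.*

*Proof.* Condition on the first $t$ moves. For each remaining product, draw the response that it would give if it moved next. The next mover is uniform in $Q_t$ and independent of these responses. Lemma 2 therefore gives $\mathbb E[\Phi_{t+1}]\le\mathbb E[\Phi_t]$. Hence $\mathbb E[\Phi_n]\le0$, that is,

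$$\mathbb E[\Delta]\le s(d-1)\,\mathbb E[\sigma(\mathbb S)]. \tag{8}$$

Take expectations in Theorem 1 and substitute (8). The asymptotic form follows from (3). □

Inequality (8) does not require stability. Consequently, if the responses are all $\kappa$-stable only with probability $1-\zeta$, as happens with sampling, then (7) holds with an extra factor $1-\zeta$. For $\kappa=1$, the last part of the theorem shows that every later round with a fresh random order ends with expected welfare at least $\mathrm{OPT}/(3+2s(n-1))$.

## 5 ORDERING ALGORITHM

Theorem 2 holds in expectation. An owner who controls only the order of play can obtain the same bound in every run, by applying the method of conditional expectations to (6).

**Algorithm 1: Ordered GCW**

1. Give each product an empty seed set.
2. For $t=0,\dots,n-1$:
   - compute a response $S_j$ for each $c_j\in Q_t$;
   - estimate $\Phi^{(j)}$ for each $c_j\in Q_t$;
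   - let a product with the smallest estimate play its response.
3. Output $\mathbb S$.

**Theorem 3.** *Let $w_{\max}$ be the largest weight. If the responses are $\kappa$-stable and the estimates have additive error at most $\varepsilon w_{\max}/(2n)$, then Algorithm 1 gives*

$$\sigma(\mathbb S)\ge\frac{(1-\kappa\varepsilon)\,\mathrm{OPT}}{1+\kappa+\kappa\,s(d-1)}.$$

*Proof.* By Lemma 2, some candidate does not increase the potential. The selected candidate therefore increases it by at most $\varepsilon w_{\max}/n$. Seeding a single user shows that $\mathrm{OPT}\ge w_{\max}$. Hence $\Delta\le\lambda\,\sigma(\mathbb S)+\varepsilon\,\mathrm{OPT}$, and Theorem 1 completes the proof. □

The algorithm computes $n(n+1)/2$ responses. The contribution of one world to (6) is computable in polynomial time and has absolute value at most $n|V|w_{\max}$. By Hoeffding's inequality, a number of sampled worlds polynomial in $n$, $|V|$, $1/\varepsilon$ and $\log(1/\zeta)$ makes all estimates accurate with probability $1-\zeta$.

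## 6 TIGHTNESS

Section 6.1 gives instances of polynomial size for both diffusion models. Section 6.2 constructs a selection policy, which Section 6.3 turns into IC instances that match Theorem 2. All budgets in this section are 1, so greedy responses are exact best responses. Play starts from empty seed sets.

### 6.1 Instances of Polynomial Size

The first instance makes the products perform patience sorting (see [13]).

**Proposition 1.** *There is an instance with $2n$ users and no edges on which one round of best responses in random order gives $\mathbb E[\sigma(\mathbb S)]=O(\mathrm{OPT}/\sqrt n)$.*

*Proof.* The users are $x_1,\dots,x_n$ and $y_1,\dots,y_n$. Product $c_j$ has weight $1-\frac{\ell n-j}{2n^2}>\frac12$ at $x_\ell$, weight $\frac12$ at $y_j$, and weight zero elsewhere. Thus $\mathrm{OPT}\ge n/2$.

Product $c_j$ seeds the first $x_\ell$ that has not been seeded by a product of larger index. If $\ell>1$, an earlier product of larger index has seeded $x_{\ell-1}$. Tracing back gives a decreasing subsequence of length $\ell$ in the order of play. Hence $\sigma(\mathbb S)$ is at most the length of the longest such subsequence. This length reaches $\ell$ with probability at most $\binom n\ell/\ell!\le(e^2n/\ell^2)^\ell$, so its mean is at most $3\sqrt n+O(1)$. □

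**Proposition 2.** *For all sufficiently large $n$ there is an instance with $O(n^{3/2}\log n)$ users on which, under both IC and LT, one round of best responses in any order gives $\sigma(\mathbb S)=O(\mathrm{OPT}\cdot\log n/\sqrt n)$.*

*Proof.* Let $D=4\lceil\log_2n\rceil$, let $L$ be the least multiple of $D$ above $\sqrt{2n}$, and let $R=DL$. For large $n$ we have $R\le n$. The *shared users* are the $R$ elements of $\{1,\dots,D\}\times\mathbb Z_L$. Choose independent uniform values $\psi_b(j)\in\mathbb Z_L$. For each product $c_j$, partition the shared users into the *bands*

$$N_\ell(j)=\{(b,\psi_b(j)+\ell):1\le b\le D\},\qquad \ell=1,\dots,L.$$

We claim that the values can be fixed so that

$$\Big|\bigcup_{j\in J}N_\ell(j)\Big|\ge2|J|\qquad\text{for all $\ell$ and all $J$ with $|J|\le R/4$.} \tag{9}$$

By translation, it suffices to consider $\ell=1$. By the AM–GM inequality, a fixed set of $2t\le R/2$ shared users contains $N_1(j)$ with probability at most $(2t/R)^D\le2^{-D}$. A union bound shows that (9) fails with probability at most $\sum_{t\ge1}(nR^22^{-D})^t<1$. This proves the claim.

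Let $\eta=1/(8Ln)$. For each $j$ and each $x\in N_\ell(j)$, give $x$ weight $\frac12+\ell\eta$ for $c_j$. Also add a new leaf with an edge of probability 1 from $x$. The leaf has weight $\sqrt{2(L-\ell)\eta}$ for $c_j$ and zero for the other products. Finally, give each product an isolated user with weight $\frac12$ for that product alone. Then $\mathrm{OPT}\ge n/2$. All in-degrees are at most 1, so IC and LT coincide.

If $c_j$ can win $x\in N_\ell(j)$, seeding $x$ has utility $\frac12+(2L-\ell)\eta$. Every other kind of seed has utility at most $\frac12$. Thus a product that can win a shared user seeds one in the lowest band in which it can win.

Define the *level* of a shared user as the highest band in which it has been seeded, or 0 if it has not been seeded. If $c_j$ seeds in band $\ell$, then for each $\ell'<\ell$ all users of $N_{\ell'}(j)$ have level at least $\ell'$. In particular, the maximum level grows by at most one per move. While it is below $L$, every mover can win a shared user.

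Suppose that the maximum level reaches $L$. Fix $\ell\in\{D,2D,\dots,L\}$, and consider the moment at which it first equals $\ell$. Let $Z_t$ be the set of users with level at least $t$ at that moment. The users of $Z_t$ were seeded in bands at least $t$ by distinct products. For $t\ge2$, the bands $N_{t-1}$ of these products lie in $Z_{t-1}$. By (9),

$$|Z_{t-1}|\ge2\min\{|Z_t|,R/4\}.$$

Since $|Z_\ell|\ge1$ and $2^D\ge R$, we obtain $|Z_{\ell-D+1}|\ge R/2$. So at least $R/2$ products seeded in a band from $\ell-D+1$ to $\ell$. Summing over the choices of $\ell$ gives $n\ge(L/D)(R/2)=L^2/2>n$, a contradiction.

Hence every product seeds a shared user. The leaves contribute at most $2Ln\eta<1$ in total, so $\sigma(\mathbb S)\le R+1=O(\sqrt n\log n)$. □

### 6.2 A Selection Policy with a Uniform Rate

For the sharp bound, each product must prefer contested users to its private users, whatever its position in the order. We therefore need a selection policy whose acceptance probability is at least $(s(n)-O(1))/n$ at every step.

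For $y\ge0$ and an integer $i\ge0$, put $\gamma_i(y)=\min\{1,\max\{0,y-i\}\}$. Then $\sum_i\gamma_i(y)=y$.

**Lemma 3.** *There is a function $g$ with $g(0)=0$ and $g(m)=\sqrt{2m}+\frac16\ln m+O(1)$ such that, for every integer $m\ge1$, we have $0<g(m)\le m$ and*

$$\Gamma(m):=m\big(g(m)-g(m-1)\big)+\sum_{i=0}^{m-1}\gamma_i(g(m))\big(g(m-1)-g(m-1-i)\big)\ \le\ g(m). \tag{10}$$

*Proof.* Let $K\ge4$ be a constant, to be fixed below. Define $H$ on $[0,\infty)$ by $H(0)=0$, $H'(0)=K$ and

$$H''(y)=\begin{cases}1,&y\le9,\\[2pt] 1-\frac1{3y}+y^{-3/2},&y\ge9.\end{cases}$$

Then $\frac12\le H''\le1$. We have $H'(y)\ge K+y/2$, and also $H'(y)\ge y-\frac13\ln y$ for $y\ge1$. Integrating $yH''(y)$ gives

$$yH'(y)-H(y)=\frac{y^2}2-\phi(y),\qquad\text{where }\phi(y)=\tfrac13\max\{0,\sqrt y-3\}^2. \tag{11}$$

Let $g=H^{-1}$. This function is increasing and concave, and $g(m)\le m/K$. From $H(y)=\frac12y^2-\frac13y\ln y+O(y)$ we get $\sqrt{2H(y)}=y-\frac13\ln y+O(1)$. This yields the stated expansion of $g$.

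Fix $m\ge1$, and put $y=g(m)$ and $P=H'(y)$. If $y\le1$, the sum in (10) vanishes, and (10) follows from concavity and $g(0)=0$. Assume now that $y>1$. We will use

$$y\le2P,\qquad P^2\ge2Ky,\qquad m\le yP.$$

The derivative of $(g')^{-2}$ is $2H''(g)\le2$. For $0\le\tau\le\lceil y\rceil$, we have $\tau\le\min\{m,2y\}$ and $2\tau/P^2\le\frac12$. Since $(1-z)^{-1/2}\le1+z/2+z^2$ on $[0,\frac12]$,

$$g'(m-\tau)\le(P^2-2\tau)^{-1/2}\le\frac1P+\frac\tau{P^3}+\frac{4\tau^2}{P^5}.$$

Integrating over $[0,1]$, and over $[1,1+i]$ for $i\le\lceil y\rceil-1$, gives

$$g(m)-g(m-1)\le\frac1P+\frac1{P^3},\qquad g(m-1)-g(m-1-i)\le\frac iP+\frac{i^2/2+i}{P^3}+\frac{16y^2i}{P^5}.$$

Larger values of $i$ have $\gamma_i(y)=0$. Moreover,

$$\sum_i\gamma_i(y)\,i=\int_0^y\lfloor x\rfloor\,dx\le\frac{y(y-1)}2+\frac18\le\frac{y^2}2,\qquad \sum_i\gamma_i(y)\,i^2\le\frac{y^3}3.$$

Combining these estimates,

$$P\,\Gamma(m)\le m+\frac{y(y-1)}2+\frac18+\frac{y^3}{6P^2}+\Big(\frac yP+\frac{y^2}{2P^2}+\frac{8y^4}{P^4}\Big).$$

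The bracket is at most $66y/P$. By (11), $Py=m+y^2/2-\phi(y)$. It therefore suffices to prove that

$$\phi(y)+\frac18+\frac{y^3}{6P^2}+\frac{66y}P\le\frac y2. \tag{12}$$

For $y\ge9$ we have $\phi(y)=y/3-2\sqrt y+3$ and $66y/P\le132$. The bound $P\ge y-\frac13\ln y$ gives $y^3/(6P^2)\le y/6+O(\ln y)$, with a constant independent of $K$. Hence (12) holds for all $y\ge y_0$, where $y_0$ does not depend on $K$.

For $1<y<y_0$ we have $\phi(y)\le y/3$, and so $y/2-\phi(y)-\frac18\ge\frac1{24}$. Since $P\ge K$, it remains to fix $K$ so large that $y_0^3/(6K^2)+66y_0/K\le\frac1{24}$. □

**Lemma 4.** *For a uniformly random permutation of $\{1,\dots,n\}$, there is a randomized online policy whose accepted values increase and which, for every $t\le n$, accepts the $t$-th value with probability at least $g(n)/n$.*

*Proof.* Suppose that $N$ values are unrevealed and that $m$ of them exceed all accepted values. Initially $m=N=n$. If the next value is the $(i+1)$-th smallest of these $m$ values, accept it with probability $\gamma_i(g(m))$. Reject it if it is not among them. The conditional acceptance probability is $g(m)/N$.

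The new count $m'$ is $m-1-i$ after an acceptance, $m-1$ after the rejection of one of the $m$ values, and $m$ otherwise. With $\Gamma(0)=0$, Lemma 3 gives

$$\mathbb E[g(m')\mid\text{past}]=g(m)-\frac{\Gamma(m)}N\ge\frac{N-1}N\,g(m).$$

Thus the conditional acceptance probabilities $g(m)/N$ form a submartingale, whose initial value is $g(n)/n$. □

### 6.3 A Matching Bound for Every Order

**Theorem 4.** *Let $n\ge2$, $r\ge1$ and $\varepsilon>0$. There is an IC instance with $n$ products of unit budget that has the following property. Start from empty seed sets and play $r$ rounds of best responses, each in an arbitrary order. Then every best response is unique, and the welfare is*

- *at most $(1+\varepsilon)\,\mathrm{OPT}/g(n)$ after the first round;*
- *at most $(3+\varepsilon)\,\mathrm{OPT}/g(n)$ at all times.*

*Proof.* We first describe an ideal game, and then realize it in the AtI model.

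The ideal game has finitely many *hubs* and *groups*. Each group has a mass, a set of adjacent hubs, and a strictly ranked list of some of the products. A strategy is a single hub. A group is won by the highest listed product whose hub is adjacent to it, if there is one. The utility of a product is the mass that it wins, and the welfare is the total mass won.

*Step 1: contested sets.* Put $a=g(n)/n$. Let $\Omega$ be the probability space consisting of a uniformly random ranking $\pi$ of the products and $n$ independent uniform variables in $[0,1]$.

For a sequence $q=(j_1,\dots,j_t)$ of distinct products, run the policy of Lemma 4 on $\pi(j_1),\dots,\pi(j_t)$. Use the $\ell$-th uniform variable for the decision at step $\ell$. Acceptance at step $t$ has probability at least $a$. As $\Omega$ is nonatomic, this event has a subset $Y_q$ of measure exactly $a$. Accepted values increase, so:

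(∗) If $q'$ is a proper prefix of $q$, then on $Y_q\cap Y_{q'}$ the last product of $q$ is ranked above the last product of $q'$.

*Step 2: hubs and groups.* A *history* is a nonempty word over $\{1,\dots,n\}$, of length at most $rn$, in which adjacent letters differ. Let $\mathcal H$ be the set of histories. The *owner* of a history is the product given by its last letter.

Split a history $h$, from left to right, into maximal *blocks* of distinct letters. Let $b(h)$ be the number of blocks and $q(h)$ the last block. Create a hub $v_h$ for every $h\in\mathcal H$, and set

$$\beta=\frac\varepsilon{2n},\qquad\mu=\frac\beta{2|\mathcal H|+1},\qquad\nu=\frac\mu{rn+1}.$$

There are four kinds of groups.

- **Shared groups.** Take $rn$ copies of $\Omega$. Partition each copy into finitely many groups according to $\pi$ and to membership in the sets $Y_q$. The mass of a group is its measure, and it lists all products according to $\pi$. Hub $v_h$ is adjacent to the groups that form $Y_{q(h)}$ in copy $b(h)$.
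- **Conflict groups.** Consider each ordered pair $(f,h)$ of histories with different owners such that $f$ is not a prefix of $h$. Create a group $z_{f,h}$ of mass $\mu$, adjacent only to $v_f$ and $v_h$. It lists only the two owners, with the owner of $f$ on top.
- **Padding groups.** Each hub $v_h$ has a group of its own, which lists only the owner of $h$. Its mass is chosen so that the conflict and padding groups adjacent to $v_h$ have total mass $\beta-|h|\nu$. This is possible because $\beta-|h|\nu>\beta-\mu=2|\mathcal H|\mu$.
- **Private groups.** Each product has an additional hub, adjacent only to a new group of mass $a$ that lists this product alone.

If every product plays its private hub, the welfare is $na=g(n)$.

*Step 3: best responses.* Suppose that $c_j$ moves in the following situation. There is a word $h^*$, either empty or a history not ending in $j$, such that $h^*j\in\mathcal H$. Each other product that has moved holds a hub $v_f$, where $f$ is a prefix of $h^*$ owned by that product. If $h^*$ is nonempty, its owner holds $v_{h^*}$. We claim that the unique best response is $v_h$, where $h=h^*j$.

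At $v_h$, the product wins all adjacent shared groups. Indeed, if a held hub $v_f$ uses the same copy, then $q(f)$ is a proper prefix of $q(h)$, and (∗) applies. The product also wins its padding group and every group $z_{h,f}$. It wins every group $z_{f,h}$ as well, because such an $f$ is not a prefix of $h$ and so $v_f$ is not held. Its utility is therefore

$$a+\beta-|h|\nu\ >\ a+\beta-\mu.$$

Every alternative is strictly worse:

- A private hub gives at most $a$.
- If $c_j$ does not own $f$, then $v_f$ gives at most $a+2|\mathcal H|\mu=a+\beta-\mu$.
- If $c_j$ owns $f$ and $h^*$ is not a prefix of $f$, then $c_j$ loses $z_{h^*,f}$ at $v_f$. It gets at most $a+\beta-\mu$.
- If $c_j$ owns $f\ne h$ and $h^*$ is a prefix of $f$, then $|f|>|h|$. It gets at most $a+\beta-|f|\nu$.

This proves the claim.

Define the *record* as the word of all movers so far, with consecutive repetitions collapsed. By induction, each product that has moved holds the hub of the prefix of the record that ends at its last occurrence. To see this, let $c_j$ be the next mover. If the record does not end in $j$, apply the claim with $h^*$ equal to the record. Otherwise the record has the form $h^*j$, and the claim shows that $c_j$ keeps its hub. In both cases, the mover ends up at the hub of the entire updated record.

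*Step 4: welfare.* No private group is ever won. The conflict and padding groups contribute at most $n\beta=\varepsilon/2$ at any time. During the first round, the record is a single block, so only one copy of $\Omega$ is used. The welfare is then at most $1+\varepsilon/2$.

At most one block begins in any round, because the movers of a round are distinct. At any time, each held hub was selected or confirmed during the current or the previous round. Over these two rounds, the number of blocks of the record takes at most three values. Hence at most three copies are in use, and the welfare is at most $3+\varepsilon/2$.

*Step 5: realization.* Make each hub a node with weight zero for all products. Replace a group of mass $\omega$ by $\lceil B\omega\rceil$ users, each with an edge of probability 1 from every adjacent hub. For the listed products, give these users distinct weights in $[1-\eta,1]$ that follow the ranking of the group. Their other weights are zero.

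An edge into such a user is live with probability at least $1-\eta$ for a listed product, and never for an unlisted one. As $B\to\infty$ and $\eta\to0$, the utilities and the welfare of every profile of hubs, divided by $B$, converge to their ideal values. Seeding a node that is not a hub has utility at most 1, which is negligible on this scale.

Step 3 involves finitely many strict inequalities. For large $B$ and small $\eta$, the best responses are therefore unchanged and remain unique. Step 4 and the profile of private hubs then give the stated bounds. □

**Corollary 2.** *Consider one round of greedy or exact best responses from empty seed sets under IC. In uniformly random order, the supremum of $\mathrm{OPT}/\mathbb E[\sigma(\mathbb S)]$ over instances with $n$ products is*

$$\sqrt{2n}+\tfrac16\ln n+O(1).$$

*The same expansion holds if the best order is used on each instance.*

*Proof.* By Theorems 2 and 4, both suprema lie between $g(n)$ and $2+s(n-1)$. Apply (3) and Lemma 3. □

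## 7 CONCLUSION

From empty seed sets, one round of greedy responses in GCW has welfare at least $(\mathrm{OPT}-\Delta)/2$. In random order, the expected divergence is at most $s(n-1)$ times the expected welfare. Together, these facts replace the run-dependent bound of [15] by an unconditional one. Under IC, its denominator is optimal up to an additive constant, even for the best order, and further rounds do not change its order of growth. A constant worst-case ratio therefore requires a restriction on the instances, as in Corollary 1, or a change in the utilities or the rules of play.

Two questions remain open. The first is whether the sharp bound also holds under LT. The second is whether it is attained by instances of polynomial size. In both settings, Propositions 1 and 2 leave a constant factor for random order and a logarithmic factor for the best order.
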